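# The Number of Rigorous Explanations for Decision Lists with Short Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that a prediction of a decision list (DL) has few abductive explanations (AXps). This paper asks how many it can have when the rules are short, and finds a threshold at four literals. Over $n$ Boolean features, the largest number of AXps of one instance is $2^{n-\Theta(n)}$ for rules with two literals, and $2^{n-n^{1/2+o(1)}}$ for rules with three. With four literals it is $2^{n-O(\log^3 n)}$, within a quasi-polynomial factor of the maximum for arbitrary classifiers. Furthermore, the order of the rules is worth exactly one literal: decision sets come this close to the maximum with five literals, and cannot do so with four.

## 1 Introduction

Decision lists (DLs) come with a natural parameter, their *width*, which is the largest number of literals in a rule [14]. Their predictions admit two kinds of rigorous explanation. An abductive explanation (AXp) is a minimal set of features whose values guarantee the prediction [7,15]. A contrastive explanation (CXp) is a minimal set of features whose change can overturn it [6].

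Ignatiev and Marques-Silva [5] proved that finding one AXp of a DL is NP-hard, and used SAT oracles to enumerate explanations. Their MARCO-like [9] enumerator produces all AXps and all CXps, whichever kind is requested. It always finished in their experiments, where AXps tended to be fewer than CXps. For CXps, bounded width gives an exponential saving over $2^n$ even in the worst case (Section 2.2). This paper asks whether the same is true of AXps.

Decision trees can already have exponentially many AXps [1]. Prime implicants have been counted for arbitrary functions [3], for DNFs with a given number of terms [3,16], and for 2-CNFs [17]. The closest earlier result is due to Mossé, Sha and Tan [12]. They extended the coding lemma of Paturi, Pudlák and Zane [13] to show that a $k$-CNF has at most $n3^{n(1-\Omega(1/k))}$ prime implicants. In a $k$-CNF, a single short clause witnesses the need for each literal of a prime implicant. In a DL, the witness may have to change many features. We know of no earlier result that decides, for any fixed width $k\ge3$, whether an instance can have $2^{n-o(n)}$ AXps.

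Write the largest number of AXps of one instance, over DLs of width at most $k$ on $n$ Boolean features, as $2^{n-\delta_k(n)}$. Define $\delta_k^{\rm DS}(n)$ likewise for decision sets (DSs). AXps form an antichain, so by Sperner's theorem both quantities are at least $\frac12\log n-O(1)$. The paper proves the following.

| | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| $\delta_k(n)$ | $\Theta(n)$ | $n^{1/2+o(1)}$ | $O(\log^3n)$ | $O(\log^3n)$ |
| $\delta_k^{\rm DS}(n)$ | $\Theta(n)$ | $n^{1/2+o(1)}$ | $\Omega(n^{1/3})$ and $O(\sqrt{n\log n})$ | $O(\log^3n)$ |

The threshold comes from percolation. A typical set of features fixes half of them. A rule with four literals can require that changing one feature be accompanied by changing one of three others. On average $3/2$ of the three are free, so long chains of changes exist, with enough choice left to carry a computation. With three literals the average is 1, which is critical.

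Section 2 fixes notation. Section 3 limits the number of AXps for widths two and three, gives the constructions, and then treats DSs. Section 4 concludes.

## 2 Preliminaries

### 2.1 Propositional Formulas

Logarithms are to base 2, and $n$ is assumed large. An assignment is identified with its set of true variables, and minimality refers to inclusion. A clause is *Horn* if it has at most one positive literal. A *fork* is a clause $b\lor c$ or $a\to b\lor c$ on distinct variables. Its *pair* is $\{b,c\}$, and $a$, if present, is its *trigger*. To *split* a clause $\lambda_1\lor\dots\lor\lambda_r$ is to replace it, using fresh variables $e_i$, by
$$(\lambda_1\lor\lambda_2\lor e_1),\ (\neg e_1\lor\lambda_3\lor e_2),\ \dots,\ (\neg e_{r-3}\lor\lambda_{r-1}\lor\lambda_r).$$

We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [4]. In particular, at most $2^{0.82n}$ subsets of $[n]$ have fewer than $n/4$ elements. We also use McDiarmid's inequality [10]: if changing the $i$th of several independent inputs changes a function by at most $d_i$, then the function falls $\gamma$ below its mean with probability at most $\exp(-2\gamma^2/\sum d_i^2)$.

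The next lemma is the coding argument of [13]. Given a CNF, a model and an ordering of the variables, call a variable *forced* if it comes last in a clause whose other literals are false.

**Lemma 1.** *Order the $n$ variables of a CNF at random, with any distribution. At most $2^{n-f}$ models have, in expectation, at least $f$ forced variables.*

*Proof.* Assign the variables in order, tossing a fair coin for each one that is not forced. By convexity, each of the models in question is produced with probability at least $2^{f-n}$. ∎

**Corollary 1.** *Fix a family $\mathcal E$ of subsets of $[n]$ and a set $U$. At most $2^{n-g/\ell}$ hitting sets $X$ of $\mathcal E$ have at least $g$ elements $a\notin U$ for which some $E\in\mathcal E$ satisfies $E\cap X=\{a\}$ and $|E\setminus U|\le\ell$.*

*Proof.* Read the members of $\mathcal E$ as positive clauses. Put $U$ first and order the rest uniformly. ∎

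### 2.2 Decision Lists and Explanations

**Classifiers.** A DL is a sequence of rules "IF $T_j$ THEN class", where each $T_j$ is a term and the last term is empty. The first rule whose term holds *fires*. Any number of classes is allowed. After deleting repeated and inconsistent terms, a DL of width $k$ has at most $(2n+1)^k$ rules. A DS is an unordered set of rules with a default class, in which rules of different classes never hold together. Every DS is a DL, so $\delta_k\le\delta_k^{\rm DS}$.

**Explanations.** By negating features, assume that the instance is $\emptyset$. A set or a rule is *adverse* if its class differs from that of $\emptyset$. The CXps are the minimal adverse sets, and the AXps are their minimal hitting sets [6]. Hence every element $a$ of an AXp $X$ has a *private* CXp $Y$, meaning that $Y\cap X=\{a\}$.

Let $F_j$ be the CNF formed by negating the terms of the non-adverse rules before position $j$. For an adverse rule $j$, put $G_j=T_j\land F_j$. Every model of $G_j$ is adverse. Consequently, *a CXp on which rule $j$ fires is a minimal model of $G_j$.*

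**Example 1.** Consider "IF $x_1\land\neg x_2\land\neg x_3$ THEN $\oplus$, ELSE IF $x_1$ THEN $\ominus$, ELSE $\oplus$". Here $G_2=x_1\land(x_1\to x_2\lor x_3)$. The CXps are $\{1,2\}$ and $\{1,3\}$, and the AXps are $\{1\}$ and $\{2,3\}$.

Each true variable of a minimal model is the only true literal of some clause. Lemma 1 with a uniform ordering therefore bounds the number of CXps at width $k$ by $(2n+1)^k(2^{0.82n}+2^{n-n/(4k)})$.

Throughout, $Z$ denotes a uniformly random set of variables.

**Lemma 2.** *If $Z$ contains a member of a family $\mathcal B$ with probability $p$, then at most $np2^n$ AXps have an element with a private CXp in $\mathcal B$.*

*Proof.* A private CXp of $a\in X$ lies in $([n]\setminus X)\cup\{a\}$. This set and $a$ determine $X$. ∎

## 3 Counting the Explanations of Decision Lists

Exponentially many AXps are easy to obtain, as in the extremal graphs of Moon and Moser [11].

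**Example 2.** Divide the features into triples. Use the rule "IF $a\land b$ THEN $\ominus$" for every two features of a triple, and default class $\oplus$. An AXp takes two features from each triple, so there are $3^{n/3}$ AXps.

### 3.1 Limits for Two and Three Literals

**Proposition 1.** $\delta_2(n)=\Omega(n)$.

*Proof.* For a literal $\lambda$, let $K_j(\lambda)$ be the set of variables entailed by $F_j\land\lambda$. These sets grow with $j$, so they are prefixes of one ordering $\sigma_\lambda$ of the features. Put $E_j=\bigcup_{\lambda\in T_j}K_j(\lambda)$. Recall that a 2-CNF that is inconsistent with a set of literals is inconsistent with at most two of them.

Let $X$ be an AXp, and write $\neg X$ for $\bigwedge_{a\in X}\neg a$. Let $j^*$ be the first position at which $F_j\land\neg X$ is unsatisfiable. Choose $P\subseteq X$ with $|P|\le2$ and $F_{j^*}\land\neg P$ unsatisfiable. If there is no such position, put $j^*=\infty$ and $P=\emptyset$. Let $\mathcal E$ consist of the sets $E_j$ for adverse $j<j^*$ with $G_j$ satisfiable.

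For such a $j$ and for $P\subseteq X'\subseteq X$, both $F_j\land T_j$ and $F_j\land\neg X'$ are satisfiable. Hence $G_j\land\neg X'$ is unsatisfiable exactly when $X'$ meets $E_j$. For all other adverse $j$ it is unsatisfiable regardless. Thus $X$ hits $\mathcal E$, and each $a\in X\setminus P$ has some $E\in\mathcal E$ with $E\cap X=\{a\}$.

Put $\varepsilon=2^{-20}$ and $m=\lfloor\varepsilon n\rfloor$. Starting from $U=\emptyset$, visit the $2n$ literals in a fixed order. At $\lambda$, as long as the first 40 features of $\sigma_\lambda$ outside $U$ include at most one element of $X$, add these 40 features to $U$. Stop altogether after $m$ additions. The sets added are determined by the *record* of how many additions occurred at each literal. There are at most $\binom{2n+m}{m}\le2^{24\varepsilon n}$ records.

A record with $m$ additions arises from at most $2^n(41/2^{40})^m\le2^{n-34m}$ sets $X$.

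For any other record, each prefix of each $\sigma_\lambda$ with at most one element of $X$ has fewer than 40 elements outside $U$. If $|X|\ge n/4$, then Corollary 1 applies with $\ell=80$ and $g=n/5$. It allows at most $2^{n-n/400}$ such AXps for each record and each $j^*$.

Summing over the records and the $O(n^2)$ values of $j^*$, and adding the sets of size below $n/4$, gives $2^{n-\Omega(n)}$. ∎

At width three, a CXp can follow a long chain of forks, so we do not try to bound its size. Instead, we bound how many of its variables trigger no fork. The idea is that a model with many such variables can be pruned in exponentially many ways, whereas a random set contains few pruned versions.

**Lemma 3.** *There is a constant $K$ with the following property. Let $G$ be a CNF on at most $n$ variables, and let $D$ be a set of variables. Suppose that every clause is Horn or a fork, and that no trigger lies in $D$. For every integer $t\ge1$, the probability that $Z$ contains a minimal model $Y$ of $G$ with $|Y\cap D|>Kt\log n$ is at most $2^{-t}$.*

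*Proof.* Let $s$ be a sufficiently large constant integer multiple of $t$, and put $q=\lceil28s\log n\rceil$. We exclude a constant number of events, each of probability $e^{-\Omega(s)}$. Outside them, every minimal model $Y\subseteq Z$ will satisfy $|Y\cap D|\le800q+2s$.

*Step 1: generating models.* Start with $I=\emptyset$. A clause is *open* if the current set falsifies it. Until no clause is open, perform the first applicable step below, breaking ties by a fixed rule.

- **(H)** If a Horn clause is open, add its positive variable, or fail if it has none.
- **(S)** If two open forks have distinct pairs $\{u,b\}$ and $\{u,c\}$, add $u$ with probability $2/3$, and otherwise add both $b$ and $c$.
- **(F)** If an open fork has a pair disjoint from $D$, add one of its two elements by a fair coin.
- **(R)** Otherwise, the distinct pairs of the open forks are disjoint and all meet $D$. Write each as $e=\{x_e,y_e\}$ with $x_e\in D$, and add one element of each by independent fair coins.

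A step (R) is a *round*. A round pair $e$ is a *hit* if $x_e$ is added, and a *miss* otherwise. There are at most $n$ rounds.

Suppose that a run $\omega$ ends in a model $Y_\omega$ after $g(\omega)$ steps of types (H) and (S). Its probability satisfies
$$p(\omega)\ge(4/3)^{g(\omega)}\,2^{-|Y_\omega|}\ge\Pr[Y_\omega\subseteq Z].\tag{1}$$
So any set of runs of total probability $e^{-\Omega(s)}$ can be excluded, since $Z$ is unlikely to contain any of their results.

A coin toss in (F) or (R) is *impure* if both elements of its pair lie in $Y_\omega$. Let $i(\omega)$ be the number of impure tosses, and call $\omega$ *cheap* if $g(\omega)+i(\omega)\le s$.

Fix a minimal model $Y$ and steer the process inside $Y$. In (S), take a fixed option contained in $Y$. At each toss, choose uniformly among the elements of the pair that lie in $Y$. The process cannot fail, and by minimality it ends in $Y$. Hence $\sum_{Y_\omega=Y}2^{-i(\omega)}\ge1$. If $Y$ has no cheap run, then (1) gives
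$$\sum_{Y_\omega=Y}p(\omega)\ \ge\ 2^{-|Y|}\sum_{Y_\omega=Y}(4/3)^{g(\omega)+i(\omega)}2^{-i(\omega)}\ \ge\ (4/3)^s2^{-|Y|}.$$
Summing over such $Y$ shows that, except with probability $(3/4)^s$, every minimal model inside $Z$ has a cheap run.

*Step 2: the shape of a run.* For each pair about to be tossed, fix an open fork with that pair, its *source*. A variable added for a round pair $e$ is *owned* by $e$. A variable added in (F) inherits the owner, if any, of the trigger of its source. No other variable has an owner. A round pair is a *child* of $e$ if the trigger of its source is owned by $e$.

After a round, no fork triggered before that round is open. Thus all children of $e$ belong to the next round, and they are known before any of their coins is tossed. A *twig* is a miss all of whose children, if any, are hits.

Runs with at least $800q$ round pairs and fewer than $2q$ twigs have total probability $e^{-\Omega(q)}$. Indeed, except with such probability, for every $N\ge800q$ at least a third of the first $N$ round tosses are misses. In a run with $N$ round pairs, at most $N/6$ misses have six or more children. So at least $N/6\ge128q$ misses have at most five. Expose the coins of each round one family of children at a time. Each of these misses is then a twig with conditional probability at least $1/32$, and a Chernoff bound on the first $128q$ of them proves the claim.

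A round pair is a *repeat* if it contains a variable of an earlier round pair. At a repeat, such a variable is added with probability at least $1/2$, and this makes the earlier toss impure. Different repeats make different tosses impure, since a toss rejects one variable and a variable is added once. Hence cheap runs with at least $4s$ repeats have total probability at most $e^{-s/2}$.

Exclude both kinds of run by (1). Call a twig $e$ *loose* if $x_e\notin Y_\omega$ and $x_e$ lies in no later round pair. The variables $x_e$ of loose twigs are distinct. In a remaining cheap run, at most $s$ twigs fail the first condition. At most $8s$ fail the second, as is seen by charging $e$ to the next round pair containing $x_e$.

Steps (F) add nothing from $D$. So a remaining cheap run with $|Y_\omega\cap D|>800q+2s$ has at least $800q$ round pairs, and hence at least $2q-9s\ge q$ loose twigs. Given $Y_\omega\subseteq Z$, their variables $x_e$ lie in $Z$ independently with probability $1/2$. The probability that fewer than $q/4$ do so is at most $e^{-q/8}$, and by (1) this bound survives summation over $\omega$.

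It remains to exclude the following event:

> $(*)$ Some cheap run $\omega$ has $Y_\omega\subseteq Z$ and at least $q/4$ loose twigs $e$ with $x_e\in Z$.

*Step 3: pruning.* An *advice* is a sequence $W_1,\dots,W_n$ of sets of total size at most $2s$. There are at most $n^{6s}$ advices. Given one, a second process starts from $\emptyset$ and performs the following stages, for $r=1,\dots,n$.

1. Add $W_r$.
2. While some open fork has a pair disjoint from $D$, add an element of that pair by a fair coin.
3. List the forks that are now open. For each in turn that is still open, add an element of its pair by a fair coin.

Every toss adds a new variable, so each possible output $J$ has probability at least $2^{-|J|}$. The expected number of possible outputs inside $Z$ is therefore at most 1. By Markov's inequality, the probability that some advice has at least $2^{q/4}$ possible outputs inside $Z$ is at most $n^{6s}2^{-q/4}\le2^{-s}$. We show that $(*)$ implies this event.

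Fix a cheap run $\omega$ and write $Y=Y_\omega$. Let $I_r$ be its set just before round $r$, with $I_0=\emptyset$, and with $I_r=Y$ after the last round. Let $W_r$ consist of the variables of $I_r\setminus I_{r-1}$ added by (H), by (S), or by an impure toss in (F). For any set $Q$ of loose twigs, steer stage $r$ of the second process as follows:

- if the current pair meets $I_r$, choose an element of $I_r$;
- otherwise the pair is a pair $e$ of round $r$, and we choose $x_e$ if $e\in Q$ and follow $\omega$ if not.

This is well defined. By induction, during items 1 and 2 the current set lies in $I_r$, apart from variables $x_e$ with $e\in Q$ from earlier rounds. Those variables trigger nothing, so every trigger encountered in the stage lies in $I_r$. A pair that avoids $I_r$ is therefore open at $I_r$. It belongs to round $r$ and meets $D$, so it can occur only in item 3. The choices made preserve the inclusion for stage $r+1$.

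Call $u\in Y\setminus D$ *kept* if it has no owner in $Q$. We prove two statements by induction on $r$:

- (a) every kept variable of $I_r$ is present after item 2 of stage $r$;
- (b) every miss of round $r$ is tossed in item 3 of stage $r$.

For (a), take the kept variables $u\in I_r\setminus I_{r-1}$ in the order in which $\omega$ added them. If $u\in W_r$, it is present. If $u$ was added in round $r-1$, then $u=y_e$ for a miss $e\notin Q$, and (b) for that round applies. Otherwise $u$ came from a pure toss in (F). The trigger of its source, if any, is kept and was added earlier, so it is present. After item 2 the source is satisfied by a variable outside $D$, hence by a variable of $Y$. By purity this variable is $u$.

For (b), a miss $e$ is not the child of a twig. So the trigger of its source, if any, is kept, and it is present by (a). The pair $e$ avoids $I_r$, the other pairs of round $r$, and the variables $x_{e'}$ of earlier loose twigs. Hence its source is listed, and stays open until $e$ is tossed.

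The output $J$ therefore satisfies $J\setminus Y=\{x_e:e\in Q\}$. Under $(*)$, varying $Q$ gives at least $2^{q/4}$ different outputs inside $Z$, all for the same advice. ∎

The order of the rules now tells us which ordering to use in Lemma 1.

**Proposition 2.** $\delta_3(n)=\Omega(\sqrt{n/\log n})$.

*Proof.* Put $t=\lceil\sqrt{n/\log n}\,\rceil$ and $\Delta=\lceil n/t\rceil$. Every clause of every $G_j$ is Horn, a fork, or a clause of three positive literals. We scan the clauses of the non-adverse rules twice, in list order.

First, greedily collect disjoint clauses of three positive literals, stopping if $t$ are found. Let $H_0$ be the set of their variables. If $t$ are found, call the rules after the last one *remote*. A CXp on which a remote rule fires meets all $t$ clauses, so $Z$ contains such a CXp with probability at most $(7/8)^t$. If $j$ is not remote, every clause of three positive literals in $F_j$ meets $H_0$.

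Second, on meeting a fork $a\to b\lor c$, *assign* it to $a$ if $a$ has no assigned fork yet and each of $b,c$ lies in the pairs of fewer than $\Delta$ assigned forks. Let $H_1$ be the set of variables that end up in $\Delta$ such pairs. Then $H=H_0\cup H_1$ has at most $3t+2t$ elements. Let $\mathrm{pos}(a)$ be the position of the fork assigned to $a$, or $\infty$ if there is none. Put
$$D_j=\{a:\mathrm{pos}(a)>j\}.$$
Every fork of $F_j$ with trigger in $D_j$ was refused, so its pair meets $H_1$.

Let $j$ be adverse and not remote. After any assignment to $H$, the formula $G_j$ satisfies the hypothesis of Lemma 3 with $D=D_j\setminus H$. If $Y$ is a minimal model of $G_j$, then $Y\setminus H$ is a minimal model of one of these restrictions.

Put $\ell=\lceil5t+6Kt\log n\rceil$. Call a CXp $Y$ *large* if $|Y\cap D_j|>\ell$ for the rule $j$ that fires on it. By Lemma 3 with parameter $6t$, the set $Z$ contains a large CXp with probability at most
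$$(7/8)^t+O(n^3)\,2^{5t}\,2^{-6t}=2^{-\Omega(t)}.$$
By Lemma 2, only $2^{n-\Omega(t)}$ AXps have a large private CXp.

Call $a\in X$ *early* if it has no assigned fork, or if the pair of that fork lies in $X$. A uniformly random $X$ has at least $n/8$ early elements in expectation. Changing feature $u$ changes their number by at most $d_u$, where $d_u\le\Delta+1$ and $\sum_u d_u\le3n$. By McDiarmid's inequality, only $2^{n-\Omega(t)}$ sets have fewer than $n/16$ early elements.

Let $X$ be one of the remaining AXps, let $a\in X$ be early, and let $Y$ be a private CXp of $a$. The set $Y$ falsifies the fork assigned to $a$, if there is one. So the rule that fires on $Y$ has position $j<\mathrm{pos}(a)$. As $Y$ is not large, at most $\ell$ of its elements $u$ have $\mathrm{pos}(u)\ge\mathrm{pos}(a)$.

Mark each feature independently with probability $1/\ell$. Put the unmarked features first, followed by the marked ones in nondecreasing order of $\mathrm{pos}$. Then $a$ comes last in $Y$ with probability at least $\frac1\ell(1-\frac1\ell)^{\ell-1}\ge\frac1{3\ell}$. Apply Lemma 1 to the CNF whose clauses are the CXps. At most $2^{n-n/(48\ell)}$ AXps remain, and $n/\ell=\Omega(\sqrt{n/\log n})$. ∎

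### 3.2 Lists with Many Explanations

Both constructions place most features in disjoint *blocks* of even size. A set is *balanced* if it consists of exactly half of each block and nothing else. With $h$ blocks and $u$ other features, the number of balanced sets is at least
$$2^{n-u}/(n+1)^h.\tag{2}$$
We arrange that every adverse set contains more than half of some block. A balanced set $X$ then meets every adverse set. It is an AXp provided that each $a\in X$ has an adverse set meeting $X$ only in $a$.

Counting has circuits of linear size [18]. So there is an integer $\kappa$ such that, for each even $m$, some 3-CNF $\Gamma_m$ with $O(m)$ clauses on $z_1,\dots,z_{\kappa m}$ has the following property. An assignment to $z_1,\dots,z_m$ extends to a model exactly when more than $m/2$ of these variables are true.

At width three, all blocks share one counter. Selectors are used in a similar way to save variables in reductions to quantified 3-CNF [2].

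**Proposition 3.** $\delta_3(n)\le\delta_3^{\rm DS}(n)=O(\sqrt{n\log n})$.

*Proof.* Take blocks $B=\{B_1,\dots,B_m\}$ of even size $m=\Theta(\sqrt{n\log n})$, each with a selector $s_B$. Let $F$ consist of one copy of $\Gamma_m$, the split clause $\bigvee_Bs_B$, and all clauses $s_B\land z_i\to B_i$. Use as many blocks as fit into $n$ features, so that $O(m)$ features lie outside the blocks.

As in [5], turn the negation of each clause into a rule for $\oplus$, with default class $\ominus$. Since $\emptyset$ falsifies $F$, the adverse sets are the models of $F$. Each of them contains more than half of a selected block.

If $X$ is balanced and $a\in X\cap B$, then $(B\setminus X)\cup\{a,s_B\}$ extends to a model using only counter and splitting variables. So every balanced set is an AXp, and (2) gives the bound. ∎

The counter's variables belong to none of these AXps, and each costs a factor of two. With four literals, the counter can run on features that belong to other blocks. Those fixed by $X$ behave like the stuck cells of a defective memory [8].

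**Proposition 4.** $\delta_4(n)=O(\log^3n)$. *The bound is achieved by a list with $O(n\log^3n)$ rules.*

*Proof.* *Layout.* Let $d=\Theta(\log n)$ be a multiple of 5, with a sufficiently large implied constant, and put $w=1000d$. Reserve $O(\log^3n)$ features for selectors and splitting, leaving an even number. Divide the rest into regions $V_0,\dots,V_g$ with $|V_h|=2\kappa2^hw^2$, except that $V_g$ may be smaller.

For $h<g$, cut $V_h$ into $2r$ *layers* $L_1,\dots,L_{2r}$ of size $w$, where $r=\kappa2^hw$. Cut each layer $L_i$ into halves $L_i^0$ and $L_i^1$. Also cut $V_{h+1}$ into blocks of size $2^hw$. These are unions of layers when $h+1<g$, and the last block of $V_g$ may be smaller. Each region has $O(w)$ blocks, and $V_0$ has none. There are $O(\log^2n)$ blocks in all, so (2) gives $2^{n-O(\log^3n)}$ balanced sets.

Each feature of $L_i$, for $i<2r$, receives three *successors* in $L_{i+1}$, not necessarily distinct. They are chosen at the end of the proof. A *path* takes one feature from each layer of its region, each a successor of the previous one. It *spells* $z\in\{0,1\}^r$ if it meets $L_{2i}^{z_i}$ for every $i$.

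*Rules.* For $h<g$, the formula $\Phi_h$ has the following clauses. Here the layers are those of $V_h$, and $B=\{B_1,\dots,B_m\}$ ranges over the blocks of $V_{h+1}$.

1. $a\to a'\lor a''\lor a'''$, for each $a\in V_h$ with successors $a',a'',a'''$.
2. The split clause $\neg s_B\lor\bigvee_{a\in L_1}a$.
3. $\neg s_B\lor\neg a\lor\neg a'\lor\neg a''$ for all $a\in L_{2i}^{\beta}$, $a'\in L_{2i'}^{\beta'}$ and $a''\in L_{2i''}^{\beta''}$, whenever $\Gamma_m$ has a clause forbidding $(z_i,z_{i'},z_{i''})=(\beta,\beta',\beta'')$. Shorter clauses of $\Gamma_m$ are treated likewise.
4. $s_B\land a\to B_i$, for $i\le m$ and $a\in L_{2i}^1$.

For $h=0,\dots,g-1$ in turn, list the negated clauses of $\Phi_h$ with class $\oplus$, followed by the rules "IF $s_B$ THEN $\ominus$" for the blocks of $V_{h+1}$. The default class is $\oplus$. The list has width four and $O(nw^3)$ rules, and it gives $\emptyset$ the class $\oplus$.

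*Adverse sets.* Suppose that the rule of a block $B\subseteq V_{h+1}$ fires on $Y$. Then $Y$ satisfies $\Phi_h$. By items 2 and 1 it contains a path. By item 3 the word of this path satisfies $\Gamma_m$. By item 4, $Y$ contains more than half of $B$.

Conversely, let $X$ be balanced and $a\in X\cap B$. Fix a model of $\Gamma_m$ whose first $m$ bits describe $(B\setminus X)\cup\{a\}$, and pad it to a word $z(X,a)$ of length $r$. Suppose that a path in $V_h$ avoids $X$ and spells this word. Let $Y$ consist of that path, of $(B\setminus X)\cup\{a,s_B\}$, and of the splitting variables needed in item 2.

Then $Y$ satisfies $\Phi_h$. It also satisfies every earlier formula, because each earlier clause has a negative literal whose variable is outside $Y$. So the rule of $B$ fires, and $Y\cap X=\{a\}$. The set $Y$ may well violate item 1 of $\Phi_{h+1}$, but those rules come later.

*Choosing the successors.* Call a balanced set *regular* if it leaves at least 49% of every half-layer free. Each half-layer lies in $V_0$ or inside a block. By Hoeffding's bound, a uniformly random balanced set is regular except with probability $ne^{-\Omega(d)}$.

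Fix a regular $X$, a region and a word $z$, and choose all successors independently and uniformly. Call a feature *reached* if it ends an initial segment of a path that avoids $X$ and agrees with $z$. At least $1.4d$ features of $L_1$ are reached.

Suppose that $1.4d$ features of $L_{2i-1}$ are reached, and expose their $4.2d$ successors one at a time. Until $d$ distinct features of $L_{2i}^{z_i}\setminus X$ have appeared, each successor gives a new one with probability at least $(245d-d)/w=0.244$. Since $4.2\cdot0.244>1$, we reach $d$ features except with probability $e^{-\Omega(d)}$.

If $i<r$, expose the $3d$ successors of these features. Until $1.4d$ distinct features of $L_{2i+1}\setminus X$ have appeared, each gives a new one with probability at least $0.48$. Since $3\cdot0.48>1.4$, we reach $1.4d$ features except with probability $e^{-\Omega(d)}$.

There are at most $n$ layers and at most $n$ words $z(X,a)$, and these words do not depend on the successors. So $X$ is an AXp except with probability $n^2e^{-\Omega(d)}$. By averaging, some choice of successors makes at least half of all balanced sets AXps. ∎

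**Remark 1.** Every adverse set of this list contains an adverse set made of one path, part of one block, and $O(w)$ reserved features. So all CXps have size $O(n/\log n)$, and there are $2^{o(n)}$ of them. An enumerator that produces both kinds of explanation still needs $2^{n-O(\log^3n)}$ iterations.

### 3.3 Decision Sets

In Proposition 4, the order of the rules suspends the path clauses of a region while that region is being counted. Unordered rules can achieve this with one more literal, and they need that literal.

**Proposition 5.** $\delta_5^{\rm DS}(n)=O(\log^3n)$, *whereas* $\delta_4^{\rm DS}(n)=\Omega(n^{1/3})$.

*Proof.* For width five, replace item 1 above by the clauses $s_B\land a\to a'\lor a''\lor a'''$, one for each block $B$ of $V_{h+1}$. Conjoin all the $\Phi_h$ with the split clause $\bigvee_Bs_B$, and turn this CNF into a DS as in Proposition 3. Every model still contains more than half of a block. Each set $Y$ constructed above has a single selector, so it becomes a model once splitting variables for the new clause are added. The count is unchanged.

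Now take a DS of width four. If $\emptyset$ has the default class, the adverse sets are the models of a 4-DNF. Every CXp then has size at most four, and Corollary 1 allows only $2^{n-\Omega(n)}$ AXps. Otherwise the CXps are the minimal models of a single 4-CNF. Put $t=\lceil n^{1/3}\rceil$, and call a clause *heavy* if it has at least three positive literals.

An AXp with more than four elements cannot contain all variables of a heavy clause. If the clause has a literal $\neg a$, a private CXp of $a$ would falsify it. If it has no negative literal, so would a private CXp of any element outside the clause. Hence, if there are $t$ variable-disjoint heavy clauses, there are at most $2^n(15/16)^t+O(n^4)$ AXps.

Otherwise, some set of at most $4t$ variables meets all heavy clauses. Assign these variables in every possible way. Each remaining heavy clause consists of three positive literals. If a restriction has $30t$ disjoint heavy clauses, then $Z$ contains one of its models with probability at most $(7/8)^{30t}\le2^{-5t}$. In every other restriction, assign at most $90t$ further variables in every possible way, so that no heavy clause remains.

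Thus, except with probability $2^{-t}$, every CXp inside $Z$ consists of at most $94t$ assigned variables and a minimal model of one of at most $2^{94t}$ fixed formulas without heavy clauses. The minimal models $Y$ of each such formula satisfy $\sum_Y2^{-|Y|}\le1$. Indeed, start from $\emptyset$ and repeatedly add a random positive variable of the first falsified clause. This produces $Y$ with probability at least $2^{-|Y|}$.

Put $\gamma=\sqrt{tn}$. Hoeffding's bound gives $\Pr[|Z|>n/2+\gamma]\le e^{-2t}$. If $|Y|\ge20\gamma$, then conditioning on $Y\subseteq Z$ raises the mean of $|Z|$ to at least $n/2+10\gamma$. Therefore
$$\Pr[\,Y\subseteq Z\text{ and }|Z|\le n/2+\gamma\,]\le2^{-|Y|}e^{-162t}.$$
Summing, $Z$ contains a CXp of size above $\ell=20\gamma+94t=O(n^{2/3})$ with probability $2^{-\Omega(t)}$. By Lemma 2 and Corollary 1, the number of AXps is at most
$$2^{n-\Omega(t)}+2^{0.82n}+2^{n-n/(4\ell)}=2^{n-\Omega(n^{1/3})}.\qquad∎$$

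The remaining entries of the table follow from $\delta_k\le\delta_k^{\rm DS}\le n$ and from monotonicity in $k$.

## 4 Conclusions

Over Boolean features, every fixed width keeps the number of CXps exponentially below $2^n$. For AXps this holds only up to width two. At width three the saving in the exponent lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt{n\log n})$. At width four, a list of near-linear length comes within a quasi-polynomial factor of Sperner's bound, which decision sets first do at width five. The scarcity of AXps observed in [5] therefore cannot follow from short rules alone.

Two finer questions remain open. One is the exact exponent for decision sets of width four, which lies between $1/3$ and $1/2$. The other is whether some fixed width allows $2^n/n^{O(1)}$ AXps.
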